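# The Burn-In Term of Gap-Dependent Regret Bounds for Tabular MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic regret bound of Simchowitz and Jamieson (2019) has an additive burn-in term of order $S^2A\,\mathrm{poly}(H)\log(1/\mathrm{gap}_{\min})\log(T/\delta)$. It is all that remains of their variance-dependent bound when the variances vanish. We determine how far this term can be improved. Among algorithms with a high-probability guarantee of the same kind, the best coefficient of $\log(1/\delta)$ on zero-variance MDPs is
$$SA\cdot\min\{\log(1/\mathrm{gap}_{\min}),\ S\log\log(1/\mathrm{gap}_{\min}),\ SA\},$$
up to factors polynomial in $H$ and $\log(SA)$. In particular, a burn-in term that does not depend on the gaps must be of order $S^2A^2$, and that order is attainable.

## 1 Introduction

A regret bound for a tabular Markov decision process (MDP) usually has two parts. The leading terms pay for noise. An additive *burn-in* term is paid even when there is no noise. Simchowitz and Jamieson (2019), abbreviated SJ below, prove for their algorithm StrongEuler a high-probability bound (their Corollary B.1) which implies
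$$\mathrm{Regret}_K\lesssim\Big(\frac{HSA\,\overline{\mathrm{Var}}}{\mathrm{gap}_{\min}}+H^4SA(S\vee H)\log\frac{SAH}{\mathrm{gap}_{\min}\wedge1}\Big)\log\frac{SAT}{\delta}.\tag{1}$$
Here $\overline{\mathrm{Var}}$ is the largest one-step variance of the reward plus the optimal value. They describe the last term as almost gap-independent, and they propose removing it as a research direction.

The term has two suspicious features, a second factor of $S$ and a logarithm of the smallest gap. Neither occurs in contextual bandits, where a variance-aware rule run in each context has burn-in $O(SA)$ (Audibert et al., 2009). We show that in MDPs each can be removed, but only by paying more of the other.

### 1.1 Contributions

Our main result is a lower bound (Theorem 2.3). It applies to every algorithm with a guarantee of the form (1), however large its constants.

- The factor $S^2$ and the logarithm cannot both be removed. This holds already when rewards and transitions are deterministic and only the initial state is random.
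- A gap-independent burn-in term must be of order $S^2A^2$. So (1) cannot hold for any algorithm once the logarithm of the gap is deleted.
- A burn-in term of order $S^2A$ must carry a factor $\log\log(1/\mathrm{gap}_{\min})$.

Two algorithms show that these are the true limits.

- An optimistic algorithm keeps the leading terms of SJ and has a gap-independent burn-in of order $S^2A^2$ (Theorem 2.4).
- A second algorithm, which delays costly exploration, has burn-in of order $S^2A\log\log(1/\mathrm{gap}_{\min})$ (Theorem 2.5).

### 1.2 Related Work

**Gap-dependent bounds.** Dann et al. (2021) and Xu et al. (2021) sharpen the leading terms of SJ. The variance-aware bound of Chen et al. (2025) retains an additive term $SAH^4(S\vee H)\log K$, with hidden logarithms of the gap. The model-free bound of Zhang, Xue and Zheng (2026) has an additive term linear in $SA$, with a squared logarithm. The lower bounds in this line of work, and those of Tirinzoni et al. (2021), concern the coefficient of $\log K$ in the expected regret as $K\to\infty$.

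**Additive terms.** Zhou et al. (2023) obtain regret that is constant up to logarithms on deterministic MDPs. Zhang, Chen, Lee and Du (2024) obtain variance-dependent bounds whose additive term is linear in $SA$ up to polylogarithmic factors. Their lower bound on that term is linear in $SA$, as are the average-reward lower bounds of Zamir et al. (2026). Chen (2026) separates MDPs from contextual bandits by a slowly growing factor in the leading minimax term.

**What is new.** We know of no earlier lower bound on a burn-in term that is superlinear in $SA$. Ours needs a number of episodes exponential in the factor gained. It is therefore consistent with the $\widetilde O(SA)$ results, and it identifies a cost that their logarithms hide.

Several tools are borrowed: the tree gadget of Domingues et al. (2021), the change of measure of Lai and Robbins (1985), extended value iteration (Jaksch et al., 2010), the clipping argument of SJ in the form given by Dann et al. (2021), and the widest-interval rule of Xu et al. (2021).

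### 1.3 Problem Setting, Notation, and Organization

**Episodic MDPs.** We use the stationary model of SJ, with $S$ states, $A\ge2$ actions, horizon $H$ and a random initial state. A pair $(x,a)$ yields a reward $R(x,a)\in[0,1]$ with mean $r(x,a)$, and an independent next state drawn from $p(x,a)$. In episode $k\le K$ the learner plays a deterministic Markov policy $\pi_k$, which it may choose at random. Put $T=KH$ and $Z=SAH$. With $V^\star,Q^\star$ the optimal values, define
$$\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a),\qquad \mathrm{Var}_{x,a}=\max_h\big(\mathrm{Var}[R(x,a)]+\mathrm{Var}_{x'\sim p(x,a)}[V^\star_{h+1}(x')]\big).$$
Let $\overline{\mathrm{Var}}=\max_{x,a}\mathrm{Var}_{x,a}$ and $\mathrm{gap}(x,a)=\min_h\mathrm{gap}_h(x,a)$. Let $\mathrm{gap}_{\min}$ be the least positive value of $\mathrm{gap}_h(x,a)$ over all $x,a,h$. The sets $\mathcal Z_{\rm sub}$ and $\mathcal Z_{\rm opt}$ contain the pairs with $\mathrm{gap}(x,a)>0$ and $\mathrm{gap}(x,a)=0$ respectively.

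**Regret.** By the performance difference identity,
$$\mathrm{Regret}_K=\sum_{k\le K}(V_0^\star-V_0^{\pi_k})=\sum_{k\le K}\mathbb E^{\pi_k}\sum_{h\le H}\mathrm{gap}_h(x_h,a_h).$$

**Notation and organization.** The symbol $\lesssim$ hides universal constants. We write $\ell=\log(1/\delta)$ and $L=C_0(Z+\log(K/\delta))$, where $C_0$ is a large universal constant. Thus $L\lesssim\ell$ when $\delta\le\min\{1/K,e^{-Z}\}$. Section 2 states the results, Section 3 explains the mechanism, and the appendices contain the proofs.

## 2 Main Results

For $0<\gamma\le1/16$, let $\mathfrak M_\gamma$ be the class of MDPs with $\mathrm{gap}_{\min}\ge\gamma$. Algorithms may depend on $S,A,H,\gamma,K$ and $\delta$.

**Definition 2.1.** An algorithm is *$\Phi$-adaptive* if, on each MDP in $\mathfrak M_\gamma$, with probability at least $1-\delta$,
$$\mathrm{Regret}_K\le\Phi\,\big(1+\overline{\mathrm{Var}}/\mathrm{gap}_{\min}\big)\,\ell .$$
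Its *burn-in* is the least $B$ such that $\mathrm{Regret}_K\le B\ell$ with probability at least $1-\delta$ on each MDP in $\mathfrak M_\gamma$ with $\overline{\mathrm{Var}}=0$.

For $\delta\le1/(ZK)$, bound (1) says that StrongEuler has both $\Phi$ and $B$ of order at most $H^4SA(S\vee H)\log(Z/\gamma)$. We ask how small $B$ can be if $\Phi$ is allowed to be a much larger polynomial.

**Corollary 2.2 (The optimal burn-in).** *Let $S\ge5$, $A\ge3$ and $H\ge3+\log_AS$. Put $\Lambda=\log(1/\gamma)$ and $\Phi=(Z\Lambda)^c$, for any sufficiently large constant $c$. For all sufficiently small $\delta$ and $K=\lceil1/\delta\rceil$, the least burn-in $B^\star$ of a $\Phi$-adaptive algorithm satisfies*
$$\frac{SA\cdot J}{\log Z}\ \lesssim\ B^\star\ \lesssim\ H^6\log^2(Z)\cdot SA\cdot J,\qquad J=\min\{\Lambda,\ S\log\Lambda,\ SA\}.$$
*The constant in the lower bound depends on $c$.*

### 2.1 The Lower Bound

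**Theorem 2.3.** *Let $S\ge5$, $A\ge3$, $H\ge3+\log_AS$, $\delta\le10^{-3}$ and $\Phi\ge1$, and put $\Xi=2^{20}\Phi$. Fix integers $1\le N\le S/5$ and $1\le m\le A-2$. Suppose that*
$$\gamma\le\tfrac14\big(4^{-m}\,\Xi^{\,1-2^{m-1}}\big)^N\qquad\text{and}\qquad K\ge\Xi^{\,2^{m+1}N}\,\ell .$$
*Then there is an MDP $\mathcal M_0\in\mathfrak M_\gamma$ with $\overline{\mathrm{Var}}=0$ on which every $\Phi$-adaptive algorithm has, with probability at least $1/2$,*
$$\mathrm{Regret}_K\ge\frac{\lfloor S/5\rfloor A\cdot Nm}{640}\,\log\frac1\delta .$$
*For $m=1$, the rewards and transitions of $\mathcal M_0$ are deterministic.*

**Three readings.**

- With $m=1$ the condition on $\gamma$ is $\gamma\le4^{-N-1}$. This gives $B\gtrsim SA\min\{S,\log(1/\gamma)\}$ for every $\Phi$, once $K$ is large.
- With $N$ and $m$ maximal, it gives $B\gtrsim S^2A^2$ for small $\gamma$.
- With $m=1$ and $\gamma=\delta=1/K$, the regret is at least of order $SA\log K\cdot\min\{S,\log K/\log\Xi\}$. For $S\asymp\log K$ and $\Phi$ polynomial in $Z$ and $\log K$, this is $SA\log^2K/\log\log K$.

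The bound $S^2A^2$ also applies to anytime guarantees with a leading term $\sqrt{\overline{\mathrm{Var}}\,k\ell}$ (Remark D.2).

### 2.2 Matching Upper Bounds

**Theorem 2.4.** *There is an optimistic algorithm, which does not use $\gamma$, such that on every MDP, with probability at least $1-\delta$,*
$$\mathrm{Regret}_K\lesssim\Big(\sum_{(x,a)\in\mathcal Z_{\rm sub}}\frac{\mathrm{Var}_{x,a}}{\mathrm{gap}(x,a)}+\frac{H|\mathcal Z_{\rm opt}|\,\overline{\mathrm{Var}}}{\mathrm{gap}_{\min}}+H^4SA\min\Big\{\log\frac{2H^2}{\mathrm{gap}_{\min}},\,SA\Big\}\Big)L .$$

**Theorem 2.5.** *There is an algorithm such that on every MDP in $\mathfrak M_\gamma$, with probability at least $1-\delta$,*
$$\mathrm{Regret}_K\lesssim Z^{10}\log^3(Z/\gamma)\,\big(1+\overline{\mathrm{Var}}/\mathrm{gap}_{\min}\big)L .$$
*If $\overline{\mathrm{Var}}=0$, then with the same probability*
$$\mathrm{Regret}_K\lesssim H^6S^2A\,\log(Z)\,\log\log(Z/\gamma)\,L .$$

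## 3 Paying Repeatedly for the Same Uncertainty

**Why the cost repeats.** Suppose that a region contains order $SA$ pairs, all with the same deterministic reward. Any of them might hide a jackpot that occurs with frequency $c$. Excluding this at confidence $\delta$ takes order $\ell/c$ samples of each pair. If a route into the region costs $c$ per sample, such a jackpot would make the route optimal, so the learner must check. The check costs order $SA\,\ell$, whatever the value of $c$.

Now offer many routes whose prices decrease geometrically, and make each cheaper route much slower. The learner would like to use only the cheapest. It cannot wait, because a jackpot large enough to justify a fast route would cause too much regret in the meantime. It therefore pays $SA\,\ell$ once per route.

**How many routes fit.** Routes can start from different initial states of decreasing probability, which gives order $S$ of them. They can also be different actions at one state. In that case a route is slow because its success probability $q$ is small. The jackpot instance then has $\overline{\mathrm{Var}}/\mathrm{gap}_{\min}\approx1/q$, so the learner is allowed to be slower by a factor $q$. Successive probabilities must therefore be squared. This leaves room for about $\min\{A,\log\log(1/\gamma)\}$ routes per state.

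**Why no more fit.** The proof of Theorem 2.4 shows that each suboptimal action is charged for the whole state-action space only once, up to factors of $H$. The algorithm of Theorem 2.5 uses the slack just described. It explores at the lowest price that preserves, at every state, the square of the relevant reaching probability.

## 4 Conclusion

The burn-in term of SJ cannot be reduced to its contextual-bandit value, and Corollary 2.2 gives its optimal dependence on $S$, $A$ and the smallest gap. We have not optimized the powers of $H$. The double logarithm in Theorem 2.5 is proved for exactly zero variance, with $\gamma$ known and a larger polynomial in the leading term. Finally, the lower bound uses the confidence requirement in an essential way. It makes no claim about algorithms that control only their expected regret.

---

# Part I. Upper Bounds

## A Preliminaries

Put $\rho=1+1/H$. For a pair $z$, let $n_k(z)$ be its number of visits before episode $k$, and let $u_k(z)=\min\{1,L/n_k(z)\}$.

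**Confidence sets.** Let $d(q,q')^2=\frac12\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$. Let $\hat p_j$ be the empirical law of the first $j$ successors of $z$. Define the nested sets
$$\mathcal C_k(z)=\{q:\ d(q,\hat p_j)^2\le L/(4j)\text{ for all }1\le j\le n_k(z)\}.$$
Any two members satisfy $d^2\le u_k(z)$.

Agrawal (2020) shows that $\mathbb E\exp(\frac j2\mathrm{KL}(\hat p_j\|p))\le2^{S-1}$. Since $\mathrm{KL}\ge2d^2$, a union bound gives $p(z)\in\mathcal C_k(z)$ for all $z$ and $k$, with probability at least $1-\delta/16$.

With the same probability, the empirical Bernstein bound and the concentration of the sample standard deviation (Maurer and Pontil, 2009) give estimates $\bar r_k(z)\le1$ with
$$0\le\bar r_k(z)-r(z)\lesssim\sqrt{\mathrm{Var}[R(z)]\,u_k(z)}+u_k(z).$$
We work on these events. All processes below are set to zero from the first episode in which a confidence statement fails.

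**Lemma A.1.** *If $q,q'\in\mathcal C_k(z)$, $u=u_k(z)$ and $0\le f\le F$, then*
$$|(q-q')^\top f|\le\sqrt{8\,\mathrm{Var}_{q'}(f)\,u}+2Fu,\qquad q^\top f\le\rho\,q'^\top f+4HFu .$$

*Proof.* Let $\xi=\sqrt q-\sqrt{q'}$, so that $\|\xi\|_2^2\le2u$. For the first bound, apply $q-q'=2\sqrt{q'}\xi+\xi^2$ to $f-q'^\top f$ and use Cauchy–Schwarz. For the second, use $q\le\rho q'+(1+H)\xi^2$. ∎

**Lemma A.2.** *Fix a pair and $0<v\le v'$. At most $2L/v$ of its visits have $u_k\ge v$. Summing over its visits,*
$$\sum u_k\,\mathbb I\{v\le u_k\le v'\}\lesssim L\log(2v'/v),\qquad\sum\sqrt{u_k}\,\mathbb I\{u_k\ge v\}\lesssim L/\sqrt v .$$

*Proof.* The condition $u_k\ge v$ forces $v\le1$ and $n_k\le L/v$. One episode adds at most $H\le L$ visits. The two sums follow by splitting $u_k$ into dyadic ranges. ∎

**Lemma A.3.** *Let $X_k\in[0,G]$ be adapted. With probability at least $1-\delta'$, all partial sums satisfy $\sum\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\sum X_k+2G\log(1/\delta')$.*

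*Proof.* The process $\exp\big(\sum(\frac12\mathbb E[X_k\mid\mathcal F_{k-1}]-X_k)/G\big)$ is a supermartingale. Apply Ville's inequality. ∎

## B Proof of Theorem 2.4

The algorithm is greedy with respect to
$$\overline Q_{k,h}(z)=\bar r_k(z)+u_k(z)+\max_{q\in\mathcal C_k(z)}q^\top\overline V_{k,h+1},\qquad \overline V_{k,h}(x)=\max_a\overline Q_{k,h}(x,a),$$
with $\overline V_{k,H+1}=0$. Note that $0\le\overline V\le2H$.

The surplus $E_{k,h}(z)=\overline Q_{k,h}(z)-r(z)-p(z)^\top\overline V_{k,h+1}$ is at least $u_k(z)$. Hence $\overline Q\ge Q^\star$. Apply the first bound of Lemma A.1 to $V^\star$ and the second to $\overline V-V^\star$. For a universal $C$,
$$E_{k,h}(z)\le C\sqrt{\mathrm{Var}_z\,u_k(z)}+CH^2u_k(z)+\tfrac1Hp(z)^\top(\overline V_{k,h+1}-V^\star_{h+1}).$$
Write $z_t=(x_t,a_t)$. Unrolling along $\pi_k$, and using $V^\star\ge V^{\pi_k}$ and $\rho^H\le e$, gives a universal $C_1\ge1$ with
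$$\overline Q_{k,h}(y)-Q_h^{\pi_k}(y)\le C_1\big(G_{k,h}(y)+F_{k,h}(y)\big),\tag{2}$$
where
$$G_{k,h}(y)=\mathbb E^{\pi_k}\Big[\sum_{t\ge h}\sqrt{\mathrm{Var}_{z_t}u_k(z_t)}\,\Big|\,z_h=y\Big],\qquad F_{k,h}(y)=H^2\,\mathbb E^{\pi_k}\Big[\sum_{t\ge h}u_k(z_t)\,\Big|\,z_h=y\Big].$$
If $\pi_k$ selects $y$ at $(x,h)$, the left side of (2) is at least $V_h^\star(x)-V_h^{\pi_k}(x)\ge\mathrm{gap}_h(y)$.

Call a selected pair with positive gap a *noise mistake* if $G>F$, and a *count mistake* otherwise.

**Noise mistakes.** Let $\tau$ be the stage of the first noise mistake in the episode, and put $Y_k=\mathbb E^{\pi_k}\sum_{h\ge\tau}\mathrm{gap}_h(z_h)$. Conditioning on the trajectory up to $\tau$ and using (2),
$$Y_k\le2C_1\,\mathbb E^{\pi_k}\sum_{h\ge\tau}\sqrt{\mathrm{Var}_{z_h}u_k(z_h)} .$$
Let $g(z)=\max\{\mathrm{gap}(z),\mathrm{gap}_{\min}/H\}$. The gap at stage $\tau$ is at least $\mathrm{gap}_{\min}$, so $\mathbb E^{\pi_k}\sum_{h\ge\tau}g(z_h)\le2Y_k$. Writing $Y_k=2Y_k-Y_k$,
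$$Y_k\le\mathbb E^{\pi_k}\sum_h\Big(4C_1\sqrt{\mathrm{Var}_{z_h}u_k(z_h)}-\tfrac12g(z_h)\Big)_+ .$$
Lemmas A.2 and A.3 give $\sum_kY_k\lesssim(\sum_z\mathrm{Var}_z/g(z)+H^2)L$. This yields the first two terms of the theorem, and $H^2L$ is absorbed by the third. All remaining regret comes from count mistakes, which satisfy $\mathrm{gap}_h(y)\le2C_1F_{k,h}(y)$.

**Count mistakes, first bound.** Pairs with $u_k<v:=\mathrm{gap}_{\min}/(4C_1H^3)$ contribute at most $\mathrm{gap}_{\min}/(4C_1)$ to $F$. They can be dropped at the cost of a factor $2$. So count mistakes cost $\lesssim H^3\,\mathbb E^{\pi_k}\sum_tu_k(z_t)\mathbb I\{u_k(z_t)\ge v\}$ in episode $k$. By Lemmas A.2 and A.3, their total cost is $\lesssim H^4SA\log(2H^2/\mathrm{gap}_{\min})L$.

**Count mistakes, second bound.** Fix $y$, $h$ and a power of two $w$. Let $\mathcal K$ be the set of episodes in which $y$ is a count mistake at stage $h$ and $F_{k,h}(y)\in[w,2w)$. This set is empty unless $w\ge\mathrm{gap}_h(y)/(4C_1)$. Let $k_0$ be its first element.

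The function $\overline Q_{k_0}$ is the optimal $Q$-function for the true transitions and the rewards $r+E_{k_0}$. Also $E_{k_0}\ge u_{k_0}$. Hence, for every $k\in\mathcal K$,
$$\mathbb E^{\pi_k}\Big[\sum_{t\ge h}u_{k_0}(z_t)\,\Big|\,z_h=y\Big]\le(\overline Q_{k_0,h}-Q_h^\star)(y)+(Q_h^\star-Q_h^{\pi_k})(y)\le8C_1w .$$
The last step applies (2) at $k_0$ and at $k$.

Call $z$ *fresh* if $u_k(z)\ge u_{k_0}(z)/(16C_1H^2)$. By the last display, pairs that are not fresh contribute at most $w/2$ to $F_{k,h}(y)$. Therefore
$$1\le\frac{2H^2}{w}\,\mathbb E^{\pi_k}\Big[\sum_{t\ge h}u_k(z_t)\,\mathbb I\{z_t\text{ fresh}\}\,\Big|\,z_h=y\Big].$$
So count mistakes cost at most $2H^2\,\mathbb E^{\pi_k}X_k$ in episode $k$, where
$$X_k=\sum_{h:\ z_h\text{ is a count mistake}}\frac{\mathrm{gap}_h(z_h)}{w}\sum_{t\ge h}u_k(z_t)\,\mathbb I\{z_t\text{ fresh}\}\le4C_1H^2 .$$
In each summand, $w$ and freshness are those attached to $(z_h,h)$.

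For fixed $(y,h,w)$, Lemma A.2 bounds the total of the inner sums over $\mathcal K$ by $O(SAL\log2H)$. The weights $\mathrm{gap}_h(y)/w$ sum to $O(1)$ over $w$, and there are $SAH$ choices of $(y,h)$. Thus $\sum_kX_k\lesssim HS^2A^2L\log2H$ on every path. By Lemma A.3, count mistakes cost $\lesssim H^4S^2A^2L$ in total. ∎

## C Proof of Theorem 2.5

In this appendix a *state* is $s=(x,h)$ with $h\le H+1$. A *pair* is one of the $Z$ triples $(x,h,a)$ with $h\le H$. Each pair has its own count and confidence set. Put
$$\sigma^2=\overline{\mathrm{Var}},\qquad\kappa=\frac1{\log(Z/\gamma)},\qquad \underline P_yf=\min_{q\in\mathcal C_k(y)}q^\top f,\qquad\overline P_yf=\max_{q\in\mathcal C_k(y)}q^\top f .$$
We omit the index $k$ when it is fixed.

### C.1 The Algorithm

**Resolving values.** States at stage $H+1$ are *resolved*, with $\widehat V=0$. At an unresolved state, the algorithm plays an unresolved pair.

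After an episode that meets an unresolved state, let $s_h$ be the last such state. The pair $y$ played there becomes resolved, with $\widehat Q(y)=R_h+\widehat V(s_{h+1})$. Once all pairs at a state $s$ are resolved, so is $s$. We then set $\widehat V(s)=\max_y\widehat Q(y)$ and $\hat g(y)=\widehat V(s)-\widehat Q(y)$. These numbers never change. At most $Z$ episodes meet an unresolved state.

Suppose an episode meets only resolved states, and some step has $R_h+\widehat V(s_{h+1})\ne\widehat Q(y_h)$. The algorithm then raises an *alarm* and runs the algorithm of Theorem 2.4 afresh, with confidence $\delta/2$. If $\sigma=0$, induction gives $\widehat Q=Q^\star$, so there is no alarm.

**Reach at a given price.** Fix a target pair $z$ and a price $\lambda\ge0$. Define $\omega=\omega_k^{z,\lambda}\in[0,1]$ backwards. Put $\omega=0$ at states of a later stage than $z$, and $\omega=1$ at all other unresolved states. At a resolved state $s$ and its pairs $y$, put
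$$\omega(y)=\mathbb I\{y=z\}+\overline P_y\omega,\qquad\omega(s)=\max\{\omega(y):\hat g(y)\le\lambda\,\omega(y)\}.$$
The last set is nonempty, since some pair has $\hat g=0$. By backward induction, $\omega$ is nonincreasing in $k$, and it is a nondecreasing right-continuous step function of $\lambda$.

Let $\omega_0=\gamma/(126Z)$ and $I=\lceil\log_2\log_2(1/\omega_0)\rceil$. The *level* of $\omega\in[0,1]$ is the number of $i\in\{0,\dots,I\}$ with $\omega\ge2^{-2^i}$. Then
$$\omega,\omega'\text{ have equal levels and }\omega'\ge\omega_0\quad\Longrightarrow\quad\omega\ge\omega'^2/2.\tag{3}$$
Put $\bar\lambda_k(z)=504H^3Z\,u_k(z)$ and $\bar\omega^z=\omega^{z,\bar\lambda_k(z)}$. Let $\lambda_k(z)$ be the least price at which every state has the same level as under $\bar\omega^z$.

**Bonuses and policy.** Call $z$ *lazy* if $u_k(z)\le\kappa/(10H^4)$ and $\lambda_k(z)\le H^3u_k(z)$. Set
$$b(z)=\begin{cases}\lambda_k(z)+\kappa\,u_k(z)&\text{if $z$ is lazy},\\ 504H^3u_k(z)&\text{otherwise.}\end{cases}$$
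Put $W=0$ at stage $H+1$ and $W=1$ at unresolved states. At a resolved state, put
$$W(y)=b(y)+\rho^2\underline P_yW,\qquad W(s)=\max\{W(y):\hat g(y)\le W(y)\},$$
and play a maximizer.

### C.2 Errors before the Alarm

Let $\Delta=Q^\star-\widehat Q$ on resolved pairs, $\Delta=V^\star-\widehat V$ on resolved states, and $\Delta=0$ on unresolved states. Put $D=|\Delta|\le H$. Define $\varepsilon(y)=\min\{6H^2u(y),12H\sigma\sqrt{u(y)}\}$ for lazy $y$, and $\varepsilon(y)=6H^2u(y)$ otherwise.

**Lemma C.1.** *With probability at least $1-\delta/16$, in every episode up to the alarm, each pair $y$ at a resolved state satisfies $D(y)\le\rho^2\underline P_yD+\varepsilon(y)$.*

*Proof.* Call an outcome $(R,s')$ of $y$ a *surprise* unless $y$ and $s'$ are resolved and $R+\widehat V(s')=\widehat Q(y)$. Its probability $\eta_k(y)$ is nonincreasing in $k$. At most $Z$ episodes before the alarm contain a surprise. Lemma A.3, applied along the visits to $y$, gives $n_k(y)\eta_k(y)\le L$. Hence $\eta_k(y)\le u:=u_k(y)$.

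The variable $X=R+V^\star(s')-Q^\star(y)$ has mean zero, with $|X|\le H$ and $\mathbb EX^2\le\sigma^2$. On the event $\mathcal N$ of no surprise, $X=\Delta(s')-\Delta(y)$. Therefore
$$(1-u)D(y)\le\mathbb E[D(s')\mathbb I_{\mathcal N}]+\min\{Hu,\sigma\sqrt u\}.\tag{4}$$
With Lemma A.1 this gives $D(y)\le\rho\underline P_yD+6H^2u$.

Now let $y$ be lazy. We may assume $\sigma>0$, since otherwise $D=0$. Put $t=\sigma/\sqrt u$ and $f(s')=\min\{D(s'),D(y)+t\}$. On $\mathcal N$ we have $D(s')-f(s')\le(|X|-t)_+\le X^2/t$. By Lemma A.1,
$$\mathbb E[D(s')\mathbb I_{\mathcal N}]\le\rho\underline P_yD+4Hu\,(D(y)+t)+\sigma\sqrt u .$$
Then (4) gives $(1-5Hu)D(y)\le\rho\underline P_yD+6H\sigma\sqrt u$. Finally, $1-5Hu\ge1-\frac1{2H}\ge1/\rho$. ∎

**Lemma C.2.** *For lazy $z$, we have $W\ge b(z)\,\omega^{z,\lambda_k(z)}$.*

*Proof.* We use backward induction and the bound $b(z)\le\kappa/(5H)$. The claim is clear at terminal states, at unresolved states and at the pair $z$. At another pair $y$, Lemma A.1 gives
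$$b(z)\overline P_y\omega\le\rho\underline P_yW+4Hb(z)u(y)\le\rho\underline P_yW+\kappa u(y)\le W(y).$$
If $\hat g(y)\le\lambda_k(z)\omega(y)$, then also $\hat g(y)\le W(y)$. So the inequality passes to states. ∎

**Lemma C.3.** *If $y$ is played at a resolved state $s$, then*
$$\mathrm{gap}(y)\le3W(s)+63\sum_{z\text{ lazy}}\varepsilon(z)\,\bar\omega^z(s),$$
*where $\mathrm{gap}(y)$ is the gap at the stage of $y$.*

*Proof.* Let $U=W/(84H)+\sum_{z\text{ lazy}}\varepsilon(z)\bar\omega^z$. We first show that every pair $y$ at $s$ satisfies
$$\hat g(y)\le21U(y)\quad\Longrightarrow\quad U(s)\ge U(y)/\rho.\tag{5}$$
Each summand of $U(y)$ is at most the corresponding summand of $U(s)$, unless $y$ fails the corresponding test.

- If $\hat g(y)>W(y)$, the first summand is at most $U(y)/(4H)$.
- If $\hat g(y)>\bar\lambda(z)\bar\omega^z(y)$, the summand for $z$ is at most $6H^2\hat g(y)/(504H^3Z)\le U(y)/(4HZ)$.

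At most a fraction $1/(2H)$ of $U(y)$ is lost, which proves (5).

Next let $\beta_h=\rho^{3(H+1-h)}<21$. We show by backward induction that $D\le\beta_hU$ on states at stage $h$. This is trivial at terminal and unresolved states. For $y$ at a resolved state $s$, let $q$ attain $\underline P_yW$. The definitions give $U(y)\ge\varepsilon(y)+q^\top U$. Lemma C.1 then gives $D(y)\le\rho^2\beta_{h+1}U(y)$.

Now $\Delta(s)=\max_y(\Delta(y)-\hat g(y))$. Choose a maximizer if $\Delta(s)\ge0$, and a pair with $\hat g=0$ otherwise. In both cases $\max\{\hat g(y),D(s)\}\le D(y)\le21U(y)$. By (5), $D(s)\le\beta_hU(s)$.

For the played pair, $\mathrm{gap}(y)\le\hat g(y)+D(s)+D(y)$ and $\hat g(y)\le W(s)$. Either $D(y)\le\hat g(y)$, or (5) applies and $D(y)\le42U(s)$. Thus $\mathrm{gap}(y)\le2W(s)+63U(s)$, which implies the lemma. ∎

### C.3 Summing the Regret

Suppose the pair played at a resolved state $s$ has gap $g>0$. By Lemma C.3, either $W(s)\ge g/6$, or some lazy $z$ has $\varepsilon(z)\bar\omega^z(s)\ge g/(126Z)$. In the second case $\bar\omega^z(s)\ge\omega_0$, because $\varepsilon(z)\le1$. Lemma C.2, (3) and $\varepsilon(z)\le12H\sigma\sqrt{u(z)}$ then give
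$$W(s)\ge\tfrac12\kappa\,u(z)\,\bar\omega^z(s)^2\gtrsim\frac{\kappa g^2}{H^2Z^2\sigma^2}.$$
In both cases, using $\sigma\le H$,
$$g\lesssim\Psi\,W(s)\quad\text{and}\quad W(s)\gtrsim\frac{\kappa\gamma^2}{H^4Z^2},\qquad\text{where }\Psi=1+\frac{H^2Z^2\sigma^2}{\kappa\,\mathrm{gap}_{\min}}.$$

Unrolling shows that $W(s)$ is at most $e^2$ times the sum of two quantities: the expected future bonuses, and the probability of meeting an unresolved state. Choose $v$ with $\log(2/v)\lesssim\log(Z/\gamma)$ so that pairs with $u<v$ contribute at most half of the lower bound on $W(s)$. Then the regret of episode $k$ is $\lesssim\Psi H\,\mathbb E^{\pi_k}X_k$, where
$$X_k=\sum_hb(y_h)\,\mathbb I\{u_k(y_h)\ge v\}+H\,\mathbb I\{\text{an unresolved state is met}\}\lesssim H^4 .$$

The last terms total at most $HZ$. For the others, fix $z$ and apply Lemma A.2. Visits with $u_k>\kappa/(10H^4)$ contribute $\lesssim H^3L\log(2H/\kappa)$. The terms $\kappa u_k$ contribute $\lesssim L$. The rest of each bonus is at most $504\min\{H^3u_k(z),\lambda_k(z)\}$.

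The level of each state under $\bar\omega^z$ is nonincreasing in $k$. So the episodes split into at most $1+SH(I+1)$ periods in which all levels are constant. Let $k^*$ be the last episode of a period. For $k$ in that period, monotonicity gives
$$\omega_{k^*}^{z,\bar\lambda_{k^*}}\le\omega_k^{z,\bar\lambda_{k^*}}\le\omega_k^{z,\bar\lambda_k}.$$
The outer functions have equal levels at every state. Hence $\lambda_k(z)\le\bar\lambda_{k^*}(z)$. By Lemma A.2, the period contributes
$$\lesssim H^3\sum_{\text{visits}}\min\{u_k,\,504Z\,u_{k^*}\}\lesssim H^3L\log Z .$$

Sum over periods and over the $Z$ pairs, and apply Lemma A.3. The regret up to the alarm is
$$\lesssim\Psi\,H^6S^2A\log(Z)\log\log(Z/\gamma)\,L .$$
If $\sigma=0$, then $\Psi=1$ and there is no alarm. In general, adding the bound of Theorem 2.4 gives the first claim of the theorem. ∎

# Part II. The Lower Bound

## D Proof of Theorem 2.3

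### D.1 The Instances

Let $n=\lfloor S/5\rfloor$ and $d=\lceil\log_An\rceil$. Then $d\le n-1$ and $H\ge d+2$. The states are:

- *contexts* $x_1,\dots,x_N$;
- a *tree* with $n$ leaves at depth $d$, and $\lceil n/A^{d-l}\rceil$ nodes at depth $l$;
- a *path* of $d+1$ states;
- an absorbing *sink* with reward zero.

This uses at most $4.5n$ states. Any others are copies of the sink.

Actions at internal tree nodes move deterministically to children, and every child can be selected. Actions on the path move one step along it. These moves pay zero. Every action at a leaf, or at the end of the path, pays $1/2$ and leads to the sink.

Index the *routes* by $t=(i,j)\in[N]\times[m]$ in lexicographic order. Define
$$q_1=1,\qquad q_{j+1}=q_j^2/\Xi,\qquad g_t=c_tq_j,$$
$$c_{(1,1)}=\tfrac18,\qquad c_{(i,j+1)}=\tfrac14c_{(i,j)},\qquad c_{(i+1,1)}=\tfrac14g_{(i,m)} .$$
Thus $q_j=\Xi^{1-2^{j-1}}$. Both $c_t$ and $g_t$ decrease by a factor of at least $4$ from one route to the next. Moreover $g_{(N,m)}=\frac12(4^{-m}q_m)^N\ge2\gamma$.

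The initial state is $x_i$ with probability $p_i$, where $p_{i+1}=p_iq_{m+1}/2$ and $\sum_ip_i=1$. There are three kinds of action at $x_i$.

- The *safe* action pays $1/4$ and enters the path.
- *Route* $t=(i,j)$ pays $1/4-g_t$. It enters the tree with probability $q_j$, and the path otherwise.
- Each remaining action *quits*: it pays $1/2$ and leads to the sink. There is at least one such action.

This defines $\mathcal M_0$. For a leaf pair $z$ and a route $t$, the MDP $\mathcal M_{z,t}$ differs from it in one respect. The reward of $z$ is $1$ with probability $4c_t$, and $1/2$ otherwise.

**Lemma D.1.** *The MDP $\mathcal M_0$ has $\overline{\mathrm{Var}}=0$ and $\mathrm{gap}_{\min}\ge\gamma$, and route $t$ has gap $g_t$ at stage $1$. The MDP $\mathcal M_{z,t}$, with $t=(i,j)$, has $\overline{\mathrm{Var}}\le c_t$ and $\mathrm{gap}_{\min}\ge g_t/2\ge\gamma$. Its unique optimal action at $x_i$ at stage $1$ is route $t$.*

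*Proof.* Consider a context at stage $h$. If $h+d+1>H$, the final reward is out of reach. Quitting is then optimal, and all other actions have gap at least $1/4$. Otherwise the safe action is worth $3/4$, and quitting has gap at least $1/4$.

In $\mathcal M_0$, the root and the start of the path have equal values at every stage. All claims about $\mathcal M_0$ follow.

In $\mathcal M_{z,t}$, gaps inside the tree are $0$ or $2c_t$. When the final reward is within reach, the advantage of route $t'=(i',j')$ over the safe action is $q_{j'}(2c_t-c_{t'})$. There are three cases.

- If $i'<i$, every advantage is at most $-g_{t'}/2\le-g_t/2$.
- If $i'=i$, route $t$ has advantage $g_t$. Earlier routes have negative advantage, and later ones have at most $2c_tq_{j+1}\le g_t/2$.
- If $i'>i$, the first route has advantage at least $7c_t/4$, and the others have at most $c_t/2$.

Finally, the variance is at most $c_t$ at $z$, at most $c_t^2$ at the routes, and zero elsewhere. ∎

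### D.2 A Deadline for Each Route

Fix a $\Phi$-adaptive algorithm and a route $t=(i,j)$. Put
$$K_t=\Big\lceil\frac{16\,\Phi\,\ell}{p_iq_jg_t}\Big\rceil .$$
We have $p_i\ge\frac12\Xi^{-2^m(N-1)}$, $g_t\ge\frac12\Xi^{-2^mN}$ and $128\Phi/q_j\le\Xi^{2^m}$. Hence $K_t\le K$.

Let $\mathcal E$ be the event that at most half of $\pi_1,\dots,\pi_{K_t}$ choose route $t$ at $x_i$ at stage $1$.

In $\mathcal M_{z,t}$, the event $\mathcal E$ forces regret at least $K_tp_ig_t/4\ge4\Phi\ell/q_j$. By Lemma D.1, adaptivity allows only $\Phi(1+2/q_j)\ell\le3\Phi\ell/q_j$. Hence $\mathbb P_{z,t}(\mathcal E)\le\delta$.

In $\mathcal M_0$, the complement of $\mathcal E$ forces regret at least $K_tp_ig_t/2>\Phi\ell$. Hence $\mathbb P_0(\mathcal E)\ge1-\delta$.

Let $n_z$ be the number of visits to $z$ in the first $K_t$ episodes. On histories of that length which are possible under $\mathcal M_0$, the likelihood ratio of $\mathcal M_{z,t}$ to $\mathcal M_0$ is $(1-4c_t)^{n_z}\ge e^{-8c_tn_z}$. Therefore
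$$\mathbb P_0\Big(\mathcal E,\ n_z\le\frac{\ell}{16c_t}\Big)\le e^{\ell/2}\,\mathbb P_{z,t}(\mathcal E)\le\sqrt\delta .$$
Apply Markov's inequality over the $nA$ leaf pairs. With $\mathbb P_0$-probability at least $1-\delta-2\sqrt\delta$, at least half of them have $n_z>\ell/(16c_t)$. In that case the number of entries into the tree by episode $K_t$ is at least
$$\nu_t:=\frac{nA\,\ell}{32\,c_t}.$$

The cheaper routes cannot supply these entries. Under any policy, an episode enters the tree through a route $t'>t$ with probability at most $p_iq_{j+1}+\sum_{i'>i}p_{i'}\le2p_iq_{j+1}$. The expected number of such entries by episode $K_t$ is at most
$$2p_iq_{j+1}\cdot\frac{32\,\Phi\,\ell}{p_iq_j^2c_t}=2^{-14}\,\frac{\ell}{c_t}.$$
By Markov's inequality, their number exceeds $\nu_t/4$ with probability less than $0.01$.

Let $X_t$ count the entries through routes $t'\le t$ during all $K$ episodes. Since $\delta\le10^{-3}$, we have shown that
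$$\mathbb P_0\big(X_t\ge\tfrac34\nu_t\big)\ge0.9\qquad\text{for every }t.\tag{6}$$

### D.3 Adding the Payments

Charge $c_t$ for each entry through route $t$, and let $Y$ be the total charge. Write $c_{t+1}$ for the price of the next route, taken to be zero after the last. Summation by parts gives
$$Y=\sum_t(c_t-c_{t+1})X_t\ge\tfrac34\sum_tc_tX_t .$$
By (6) and Markov's inequality, with probability at least $0.8$, at least half of the $Nm$ routes have $X_t\ge\frac34\nu_t$. On that event,
$$Y\ge\frac34\cdot\frac{Nm}2\cdot\frac34\cdot\frac{nA\ell}{32}\ge y:=\frac{nA\,Nm\,\ell}{128}.$$

Route $t$ has gap $g_t=c_tq_j$ in $\mathcal M_0$. So, given the past and $\pi_k$, the expected charge in episode $k$ is at most that episode's regret.

Let $Y'$ sum the charges over the episodes $k$ with $\mathrm{Regret}_k\le y/5$. This condition is determined before episode $k$ is run, so $\mathbb E_0Y'\le y/5$. Hence
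$$\mathbb P_0(Y\ge y,\ \mathrm{Regret}_K\le y/5)\le\mathbb P_0(Y'\ge y)\le\tfrac15 .$$
Thus $\mathrm{Regret}_K>y/5$ with probability at least $0.6$. ∎

**Remark D.2 (Square-root guarantees).** Suppose instead that, on every MDP and for each $k\le K$, we have $\mathrm{Regret}_k\le\Phi\big(\sqrt{\overline{\mathrm{Var}}\,k\ell}+\ell\big)$ with probability at least $1-\delta$. Put $v_1=1$ and $v_{t+1}=v_t^2/(2^{25}\Phi^2)$. Take $p_i\propto v_{(i,1)}$, and give route $t=(i,j)$ the success probability $v_t/v_{(i,1)}$.

Let $w_t$ be $p_i$ times this probability, and put $K_t=\lceil128\Phi^2\ell/(c_tw_t^2)\rceil$. In $\mathcal M_{z,t}$, the event $\mathcal E$ forces regret $32\Phi^2\ell/w_t$ by episode $K_t$, whereas at most $17\Phi^2\ell/w_t$ is allowed. Later routes supply at most $2K_tw_{t+1}\le2^{-14}\ell/c_t$ entries in expectation. The rest of the proof is unchanged. With $N$ and $m$ maximal, it gives regret $\gtrsim S^2A^2\ell$ on $\mathcal M_0$ once $K\ge\max_tK_t$.

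## E Proof of Corollary 2.2

For small $\delta$ and $K=\lceil1/\delta\rceil$, we have $L\lesssim\ell$, and the condition on $K$ in Theorem 2.3 holds. For large $c$, the algorithms of Theorems 2.4 and 2.5 are both $\Phi$-adaptive. The better of the two gives the upper bound.

For the lower bound, let $\Lambda_0$ be a large constant depending on $c$.

If $\Lambda\le\max\{Z^4,\Lambda_0\}$, take $m=1$ and $N=\min\{\lfloor S/5\rfloor,\lfloor\Lambda/\log4\rfloor-1\}$. Then $Nm\gtrsim\min\{S,\Lambda\}\gtrsim J/\log Z$.

Otherwise $S\log\Xi\le\sqrt\Lambda$. Take $N=\lfloor S/5\rfloor$ and $m=\min\{A-2,\lfloor\frac12\log_2\Lambda\rfloor\}$. Then $\gamma\le\Xi^{-2^mS}$, which implies the condition on $\gamma$ in Theorem 2.3. In this case $Nm\gtrsim S\min\{A,\log\Lambda\}\ge J$. ∎
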